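# On Phase Locking of 1-Persistent Retransmission in Grant-free Access

Claude

*Autonomous unpublished manuscript*

**Abstract**—In Reactive grant-free access, a user equipment (UE) with a non-empty buffer transmits exactly once every $q$ mini-slots, where $q$ is the round-trip time. It is natural to treat the busy UEs as evenly spread over the $q$ positions, or *phases*, of this cycle. We ask whether they stay spread. We consider $N$ identical UEs with Poisson arrivals, unlimited buffers and unlimited retransmissions, which share $B$ resource blocks under Rayleigh capture. The stability threshold is that of a network whose UEs all use the same phase. Above it, except at finitely many arrival rates, every UE is almost surely trapped in some phase forever. Our main result counts the phases that end up occupied, for an initially empty network with $B\to\infty$, $N/B\to\infty$ and a fixed load per resource block. Below the ALOHA capacity, with probability tending to one, all UEs end up in one and the same phase if $N$ is exponentially smaller than the lifetime $T_B=e^{\Theta(B)}$ of an isolated phase. If $N$ is exponentially larger than $T_B$, or if the load exceeds the capacity, all $q$ phases are occupied. Finally, if saturated UEs shift phase after an acknowledgment with vanishing probability, their stationary law tends to the Curie–Weiss–Potts distribution. For $q=4$, the large-system throughput then drops abruptly by a factor of $\sqrt3$ before the capacity is reached.

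**Index Terms**—Grant-free access, 1-persistent retransmission, stability, metastability, Potts model.

## I. Introduction

Grant-free (GF) access serves ultra-reliable and low-latency communication (URLLC) by letting a UE send a packet on a random resource block (RB) in the first transmission time interval (TTI) after its arrival. Under the Reactive strategy, the UE then waits for feedback from the base station (BS). Exactly $q$ TTIs later, typically with $q=4$, it repeats the packet or sends the next one. Hong and Ye [1] call this rule 1-persistent retransmission (1-pR).

The rule randomizes the RB but not the TTI. A UE keeps its position modulo $q$, which we call its *phase*, until its buffer empties. Buffers empty more slowly in a crowded phase, so a crowded phase retains the UEs that enter it. This raises the question of whether the UEs remain spread over the phases.

Several lines of work come close to this question. Ref. [2] analyzes GF latency by stochastic geometry. Ref. [1] adds queueing and the dependence between successive collisions in a fixed group of UEs. Its first-attempt rate $(N-1)\alpha/4$, where $\alpha$ is the probability of a non-empty buffer, gives every other busy UE probability $1/4$ of sharing the phase of a tagged UE. For collision channels without feedback delay, where there is only one phase, Choi [3] states the sufficient stability condition $\lambda<(1-1/B)^{N-1}$. İnce and Uysal [4] study delayed feedback, but with single-packet buffers and controlled retransmission probabilities, and their interleaved schemes assign users to phases in advance. For a single ALOHA channel, bistability [5], [6] and the large deviations of its lifetime [7] are classical. Ref. [8] obtains large deviations for multichannel throughput.

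To our knowledge, no previous work studies interleaved channels that compete for one population of buffered UEs, as the phases of 1-pR do.

### A. Our Work

We analyze the protocol of [1] without a decoupling approximation. Under assumptions A1–A4 below, we prove three results.

1. The stability threshold is set by the success probability with all $N$ UEs in one TTI. Above it, except at finitely many arrival rates, every UE is eventually trapped in a phase (Theorem 1).
2. Our main result concerns an initially empty network with $B\to\infty$, $N/B\to\infty$ and a fixed load per RB. Below the ALOHA capacity, with high probability *one phase captures every UE*, and the other $q-1$ phases fall silent forever. This holds for all $N=e^{o(B)}$, and up to a threshold on $N$ that is sharp on the exponential scale. Beyond that threshold, or above the capacity, all $q$ phases are occupied (Theorem 2).
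3. If saturated UEs shift phase after successes with a probability tending to zero, the stationary law tends to the Curie–Weiss–Potts model. For $q\ge3$, the large-system throughput is discontinuous in $N/B$ (Theorem 3).

The threshold in the first result comes from a saturation argument of the kind introduced in [9]. The second result uses excursion estimates in the style of Freidlin and Wentzell [10]. Its main difficulty is to show that the other phases are still uncongested when the first one jams, although they are coupled to it and the buffers are unbounded.

Section II sets up the model. Sections III, IV and V derive the three results in turn. Section VI evaluates them numerically, and Section VII lists the findings.

## II. System Model and Assumptions

A BS serves $N$ UEs with $B$ RBs per TTI. A *round* is $q\ge2$ TTIs, and the phase of TTI $t$ is $t \bmod q$. Following [1], we assume the following.

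- **A1** The group of UEs is fixed. Each UE has an unlimited buffer and independent Poisson arrivals at rate $\lambda>0$ packets per TTI.
- **A2** An idle UE transmits in the TTI after an arrival. A UE that transmits in TTI $t$ is silent until TTI $t+q$. It then transmits if it holds an undelivered packet, and otherwise becomes idle.
- **A3** Each transmission independently draws a uniform RB and an $\mathrm{Exp}(1)$ power gain. The mean signal-to-noise ratio is $\rho\in(0,\infty]$. A packet is decoded if its signal-to-interference-plus-noise ratio exceeds $\mu>0$.
- **A4** Packets are never dropped.

Put $a=\mu/(1+\mu)$, $c=e^{-\mu/\rho}$ and $\theta=1-a/B$. A packet that shares its RB with $k$ others is decoded with probability $c(1+\mu)^{-k}$. When $n$ UEs transmit, each therefore succeeds with probability
$$p_n=c\,\theta^{\,n-1}.\tag{1}$$
We use this formula for real $n$ as well.

Let $S(n)$ and $F(n)=n-S(n)$ be the numbers of successes and failures. An extra transmitter cannot turn a failure into a success, so $F(n)$ is stochastically increasing in $n$. A decoded packet carries more than a fraction $a$ of the power on its RB, so each RB yields fewer than $1/a$ successes. Changing the RB and gain of one UE thus changes $S(n)$ by at most $2/a$, and McDiarmid's inequality gives
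$$\Pr\{|S(n)-np_n|\ge x\}\le 2e^{-a^2x^2/(2n)}.\tag{2}$$

Let $X_t$ be the number of UEs that transmit in TTI $t$, called the *count*. The number of idle UEs is $I_t=N-X_t-\dots-X_{t-q+1}$. The state at time $t$ lists the transmitters of each of the last $q$ TTIs, with their queue lengths $Q_i\ge1$ at transmission. We set $Q_i=0$ for idle UEs. These states form a Markov chain, whose filtration we denote by $\mathcal F_t$.

The outcome of TTI $t$ has no effect before TTI $t+q$, so we reveal it only then. Given $\mathcal F_{t+q-1}$, three independent things happen:

- The outcome of the $X_t$ transmissions is drawn.
- Each of these $X_t$ UEs receives $\mathrm{Pois}(q\lambda)$ packets.
- Each idle UE receives $\mathrm{Pois}(\lambda)$ packets.

In particular,
$$X_{t+q}\ge F(X_t)+A,\qquad A\sim\mathrm{Bin}(I_{t+q-1},\,1-e^{-\lambda}).\tag{3}$$
Every state leads to the all-idle state, and we restrict the chain to the states reachable from it.

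A UE is *trapped* if it is never idle after some time. A phase is *locked* if it holds a trapped UE. Let $K$ be the number of locked phases, and let
$$k^*=\min\{n\ge1:\ p_n<q\lambda\},\qquad n \text{ an integer}.$$

## III. Phase Locking under 1-Persistent Retransmission

In a phase with at least $k^*$ UEs, every queue has positive drift. We show that such a group can persist forever, and that it then prevents every other UE from staying free.

### A. Escape from a Crowded Phase

**Lemma 1.** *Let $U$ be a set of UEs that transmit in TTI $t$. Let $n\le|U|$ be a positive integer with $z=p_n/(q\lambda)<1$. Given $\mathcal F_t$, the probability that fewer than $n$ members of $U$ stay busy forever is at most*
$$\frac{\sum_{i\in U}z^{Q_i}}{|U|-n+1}.$$

*Proof.* While at least $n$ members of $U$ have not been idle, each of them succeeds with probability at most $p_n$. Its next queue length $Q_i'$ therefore satisfies
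$$E\,z^{Q_i'}\le z^{Q_i}\,[1+q\lambda(1-z)]\,e^{-q\lambda(1-z)}\le z^{Q_i}.$$
Freeze $z^{Q_i}$ at 1 when UE $i$ becomes idle, and stop when fewer than $n$ members remain. Then $\sum_{i\in U}z^{Q_i}$ is a nonnegative supermartingale, and it is at least $|U|-n+1$ if it is ever stopped. ∎

**Lemma 2.** *Almost surely, a phase is locked if and only if its count is at least $k^*$ infinitely often, and it then holds at least $k^*$ trapped UEs. Almost surely, if $K\ge1$, every UE is trapped.*

*Proof.* Fix a phase and a set $U$ with $|U|\ge k^*$. Choose $r$ with $N(p_{k^*}/(q\lambda))^r\le1/2$. Whenever all of $U$ transmit in this phase, there is a fixed positive probability that each receives at least $r$ packets in that round. By Lemma 1 with $n=|U|$, all of them are then trapped with probability at least $1/2$. By Lévy's zero–one law, if $U$ transmits together in this phase infinitely often, then almost surely $U$ is trapped there.

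There are finitely many sets $U$. Hence a phase whose count is at least $k^*$ infinitely often holds at least $k^*$ trapped UEs. It also traps every UE that transmits in it infinitely often, as we see by adding that UE to $U$.

While the count of a phase is below $k^*$, the queue length of each of its UEs is a nonnegative supermartingale. It increases in each round with probability bounded away from zero, so it cannot converge while the UE stays busy. A phase whose count is eventually below $k^*$ is therefore not locked.

Finally, an idle UE restarts in any prescribed phase with probability at least $e^{-(q-1)\lambda}(1-e^{-\lambda})$. A UE that is idle infinitely often thus visits every phase infinitely often. If $K\ge1$, it is trapped, which is a contradiction. ∎

### B. Stability

Let $V=\sum_iQ_i^2$, and suppose that the last $q$ counts are at most $n$. Over the next $q$ TTIs, exactly one transmission of each busy UE is resolved. The expected change of $V$ is therefore at most
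$$-2(p_n-q\lambda)\sum_iQ_i+\text{const}.\tag{4}$$
If $q\lambda<p_N$, then (4) with $n=N$ and Foster's criterion give positive recurrence.

Now let $q\lambda>p_N$, so that $N\ge k^*$. From the all-idle state, all UEs start in the same TTI with positive probability. By the proof of Lemma 2, they then stay busy forever with positive probability. The chain is thus transient.

Suppose also that $q\lambda\notin\{p_1,\dots,p_N\}$. We claim that $X_t\ge k^*$ infinitely often. This is clear if $k^*=1$. Otherwise $p_{k^*-1}>q\lambda$. By (4), the chain returns infinitely often to the union of a finite set and the set of states with a count of at least $k^*$. From each state of the finite set, a count of $N$ is reached with positive probability, and the claim follows. With Lemma 2, we have proved the following.

**Theorem 1.** *Under A1–A4, the network is positive recurrent if $q\lambda<p_N$ and transient if $q\lambda>p_N$. In the latter case, if $q\lambda\notin\{p_1,\dots,p_N\}$, then almost surely every UE is trapped and each locked phase holds at least $k^*$ UEs. If moreover $N<2k^*$, then $K=1$ almost surely.*

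UEs with independent uniform phases would succeed at saturation with probability $c(1-a/(qB))^{N-1}$. The true threshold has $B$ in place of $qB$. For stability, spreading the UEs over $q$ phases gains nothing.

## IV. Analysis of the Number of Locked Phases

When $N$ is much larger than $k^*$, Theorem 1 allows any $K$ from 1 to $q$. To determine $K$, we fix $q,\mu,\rho$ and the load per RB $g=N\lambda/B>0$. We let $B\to\infty$ and $y=N/B\to\infty$, so that $\lambda=g/y\to0$. The network starts with all UEs idle, and $X_t=0$ for $t\le0$. We write "whp" for "with probability tending to one". To *reach* a level means to be at or above it.

### A. An Isolated Phase

A phase that is fed by infinitely many UEs, each with one packet, is described by the *reference chain*
$$\xi_{k+1}=F(\xi_k)+\mathrm{Pois}(gB).$$
Its kernel $P$ is stochastically monotone. Let
$$m(x)=x-cxe^{-ax}+g,$$
which is nondecreasing and 2-Lipschitz on $[0,\infty)$. By (2) and the Chernoff bound, for fixed $w,b>0$ and uniformly in $n\le wB$,
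$$\Pr\{|\xi_1-Bm(n/B)|\ge bB\mid \xi_0=n\}\le e^{-\Omega(B)}.\tag{5}$$

The *ALOHA capacity* is $g_c=\max_x cxe^{-ax}=c/(ae)$. For $g<g_c$, the map $m$ has two fixed points $x_-<1/a<x_+$, and $m(x)<x$ exactly between them. In this case we define the *lifetime* $T_B$ as the mean number of steps that the reference chain needs to reach $(x_++1)B$ from 0.

### B. Comparison with the Network

A real phase differs from the reference chain because its supply of idle UEs is finite and because a successful UE may hold another packet. Let $Y_t$ be the number of transmitters in TTI $t$ with $Q_i\ge2$. Fix a constant $w>0$. Appendix A proves the following bound.

**Lemma 3.** *There is a sequence $\delta_B\to0$ with the following property. For every constant $\Lambda$, all sufficiently large $B$ and all $t$,*
$$\Pr\{Y_t>\delta_BB,\ X_{t-jq}<wB\text{ for all }j\ge1\}\le e^{-\Lambda B}.$$

The lemma remains true for any larger sequence tending to zero, so we take $\delta_B\ge qw/y$. Let $J(x)=x\ln(x/g)-x+g$ for $x\ge g$, and $J(x)=0$ for $x\le g$.

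**Lemma 4.** *Uniformly over all nondecreasing $h\ge0$ that are constant on $[wB,\infty)$,*
$$E[h(X_{t+q})\mid\mathcal F_{t+q-1}]\le e^{o(B)}Ph(X_t)\quad\text{if }X_t<wB,\ Y_t\le\delta_BB,\tag{6}$$
$$E[h(X_{t+q})\mid\mathcal F_{t+q-1}]\ge e^{-o(B)}Ph(X_t)\quad\text{if }I_{t+q-1}\ge(1-\delta_B)N.\tag{7}$$

*Proof.* A successful UE transmits again only if it is counted in $Y_t$ or receives a packet during the round. In case (6), $X_{t+q}$ is therefore stochastically at most
$$F(X_t)+\delta_BB+\mathrm{Pois}((g+q\lambda w)B).$$
In case (7), it is stochastically at least $F(X_t)+\mathrm{Bin}(\lceil(1-\delta_B)N\rceil,1-e^{-\lambda})$, by (3). In both cases the term added to $F(X_t)$ is independent of it.

Let $R$ be either added term, or $\mathrm{Pois}(gB)$. Then $B^{-1}\ln Ee^{rR}\to g(e^r-1)$ for all real $r$. The Gärtner–Ellis theorem gives $-B^{-1}\ln\Pr\{R\ge xB\}\to J(x)$. The convergence is uniform for $x\le w+1$, since the functions are monotone and $J$ is continuous. The three tails thus agree up to a factor $e^{o(B)}$.

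Conditioning on $F(X_t)$ proves both bounds for $h=\mathbf 1\{\cdot\ge n\}$ with $0\le n\le\lceil wB\rceil$. Every admissible $h$ is a nonnegative combination of these indicators. ∎

Now let $g<g_c$. For small $\eta>0$, put
$$u=x_-+\eta,\qquad v=x_+-\eta,\qquad \gamma=J(g+4\eta).$$
We require $\eta<x_-$, $u<1/a<v$ and $\gamma\le1$. Note that $\gamma\to0$ as $\eta\to0$. For an integer $\ell$, let $\pi$ be the probability that the reference chain reaches $vB$ from $\lfloor uB\rfloor$ within $\ell$ steps, and let
$$H=e^{3\gamma B}/\pi.$$
Appendix B proves the following estimates.

**Lemma 5.** *There are $\kappa,C>0$ depending only on $g,a,c$, and for each $\eta$ there is an $\ell$, such that the following hold for large $B$.*

1. *$e^{-CB}\le\pi\le e^{-\kappa B}$.*
2. *Any given $\ell$ consecutive values of the reference chain all lie in $(uB,vB)$ with probability at most $e^{-(C+5)B}$. The same bound holds for the event that $\ell$ given consecutive TTIs of one phase all have $uB<X_t<vB$ and $Y_t\le\delta_BB$.*
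3. *For each $w\ge x_++1$, there is a constant $j$ such that the reference chain reaches $wB$ within $j$ steps with probability at least $\pi e^{-2\gamma B-o(B)}$ from any state, and at least $e^{-\gamma B-o(B)}$ from any state $n\ge vB$.*
4. *$1/(8\pi)\le T_B\le H$. In particular, $T_B=e^{\Theta(B)}$.*

Let $\sigma$ be the first TTI with $I_t<(1-\delta_B)N$. Let $h_j(n)$ be the probability that the reference chain reaches $wB$ from $n$ within $j$ steps. This function is nondecreasing and equals 1 on $[wB,\infty)$. Induction on $j$ using (7) gives
$$\Pr\{\text{the phase of }t\text{ reaches }wB\text{, or }\sigma\text{ occurs, by TTI }t+qj\mid\mathcal F_t\}\ge e^{-o(B)}h_j(X_t).\tag{8}$$

### C. Growth of a Jammed Phase

From now on, $w$ is so large that $2e^{-aw/4}\le ag/18$, and $w\ge x_++1$ if $g<g_c$. The next lemma holds for every $g>0$.

**Lemma 6.** *Fix $\alpha\in(0,1/2]$ and let $L=\lceil36\alpha y/g\rceil$. Suppose that a phase reaches $wB$ at a stopping time. Except with probability $e^{-aw/4}+o(1)$, one of the following happens within $L$ rounds:*

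- *The number of idle UEs falls below $N/3$ before the phase reaches $\alpha N$.*
- *The phase reaches $\alpha N$, and at least $\alpha N/2$ of its UEs at that time stay busy forever.*

*Proof.* Let $f(n)=\theta^{n/2}$. By convexity, $f(n-S)\le f(n)+S/n$. Hence, for $n\ge wB/2$,
$$Ef(F(n))\le f(n)+p_n\le f(n)\,(1+2e^{-aw/4}).$$
With at least $N/3$ idle UEs, the variable $A$ in (3) satisfies
$$E\,\theta^{A/2}\le\exp\Big(-\frac N3(1-e^{-\lambda})\frac a{2B}\Big)\le e^{-ag/9}.$$
While both conditions hold, the conditional mean of $f(X)$ therefore shrinks by a factor $e^{-ag/18}$ per round.

Stop if the number of idle UEs falls below $N/3$. Before that, the count drops below $wB/2$ with probability at most $f(wB)/f(wB/2)\le e^{-aw/4}$. It stays in $[wB/2,\alpha N)$ for $L$ rounds with probability at most $e^{-agL/18}/f(\alpha N)\le e^{-a\alpha y}$, where we use $\theta\ge e^{-2a/B}$.

When the count reaches $\alpha N$, apply Lemma 1 to the set $U$ of all transmitters, with $n=\lceil|U|/2\rceil$. The failure probability is at most $2p_{\alpha N/2}/(q\lambda)=O(ye^{-a\alpha y/2})=o(1)$. ∎

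### D. Locking of a Single Phase

Let $g<g_c$ and $N\le T_Be^{-\zeta B}$ for a fixed $\zeta>0$. Choose $\eta$ so that $6\gamma<\min(\kappa,\zeta)$. Let $\tau$ be the first TTI with $X_t\ge wB$, and put
$$W=e^{2\gamma B},\qquad M=2BN.$$
Call a TTI *high* if $X_t\ge vB$.

*Step 1: three typical events.* Since $\delta_B\ge qw/y$, we have $\tau\le\sigma$. By (8) and Lemma 5(3), any block of $qj$ TTIs that starts before $\tau$ contains $\tau$ with conditional probability at least $\pi e^{-2\gamma B-o(B)}$. If the block follows a high TTI, this probability is at least $e^{-\gamma B-o(B)}$. Repeated trials show that whp:

- **(E1)** $\tau\le H$.
- **(E2)** At most $W$ high TTIs occur before $\tau$.

Since $N\le T_B\le H$, we have $H+qM\le e^{(C+4)B}$. Lemma 3, Lemma 5(2) and a union bound show that whp:

- **(E3)** Up to TTI $H+qM$, and before it first reaches $wB$, no phase has $Y_t>\delta_BB$ or has $\ell$ consecutive counts in $(uB,vB)$.

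*Step 2: two climbs cost twice as much as one.* We say that a *climb* starts at TTI $s$ if $X_s\le uB$, the phase of $s$ reaches $vB$ within $\ell$ rounds, and $Y\le\delta_BB$ at each of its TTIs from $s$ until just before it does so. For $s$ and $s'$ in different phases, we claim that
$$\Pr\{\text{climb at }s\}\le\pi e^{o(B)},\qquad \Pr\{\text{climbs at }s\text{ and }s'\}\le\pi^2e^{o(B)}.\tag{9}$$

Let $\tilde h_i(n)$ be the probability that the reference chain reaches $vB$ from $n$ within $i$ steps. Define an adapted process $Z_t$, equal to $\pi$ before $s$. At TTI $s+qi$, for $0\le i\le\ell$, set it to 1 if the climb is complete, to 0 if one of its conditions has been violated, and to $\tilde h_{\ell-i}(X_{s+qi})$ otherwise. Keep it constant at all other TTIs.

The final value of $Z$ is the indicator of the climb. At TTI $s$, monotonicity shows that $Z$ does not increase. At each of the other $\ell$ updates, (6) shows that its conditional mean grows by a factor of at most $e^{o(B)}$. This proves the first bound. The processes for $s$ and $s'$ are never updated in the same TTI, so the same argument applies to their product and proves the second.

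*Step 3: the other phases stay low.* Assume (E1)–(E3). Let $s$ be the last TTI of the phase of $\tau$, before $\tau$, with $X_s\le uB$. By (E3), a climb starts at $s$. Between $s$ and $\tau$, this phase has at most $W$ high TTIs, and its remaining TTIs form runs shorter than $\ell$. Thus $\tau-s\le q\ell(W+1)$.

Suppose that another phase has a high TTI in $(\tau-q,\tau+qM]$, and let $t'$ be its first one there. That phase has not reached $wB$ before $t'$, and all its earlier high TTIs precede $\tau$. The same argument gives a climb at some $s'$ with $0<t'-s'\le q\ell(W+1)$.

We have found climbs in two different phases with $-q<s\le H$ and $|s-s'|=O(W+M)$. By (9), the probability that such a pair exists is at most
$$H(W+M)\,\pi^2e^{o(B)}\le e^{(5\gamma-\kappa)B+o(B)}+e^{(6\gamma-\zeta)B+o(B)}\to0.$$
Here we used $N\pi\le T_B\pi e^{-\zeta B}\le e^{(3\gamma-\zeta)B}$. Hence, whp, all other phases stay below $vB$ throughout $(\tau-q,\tau+qM]$.

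*Step 4: the jammed phase takes every UE.* While the jammed phase is below $N/2$ and the others are below $vB$, at least $N/3$ UEs are idle. Apply Lemma 6 with $\alpha=1/2$. Except with probability $e^{-aw/4}+o(1)$, the jammed phase reaches $N/2$ within $O(y)$ rounds and never again falls below $N/4$.

Let $D=N-X$, where $X$ is the count of this phase. Suppose that $X\ge N/4$, that $D\ge2qvB$, and that the other phases are below $vB$. Then at least $D/2$ UEs are idle, so the next value $D'$ satisfies
$$ED'\le D+Np_{N/4}-(1-e^{-\lambda})D/2\le(1-\lambda/4)D.$$
The last step holds because $Np_{N/4}/(\lambda B)=O(y^2e^{-ay/4})\to0$. The three conditions thus persist for $BN$ rounds with probability at most $Ne^{-gB^2/4}$, which tends to zero since $N=e^{O(B)}$. Consequently, except with probability $e^{-aw/4}+o(1)$, we obtain $D<2qvB$ within $M$ rounds of $\tau$.

At that time, apply Lemma 1 to the set $U$ of all transmitters, with $n=|U|-B$. More than $B$ of them ever become idle with probability at most $y\,p_{N/2}/(q\lambda)\to0$. Otherwise, at most $(2qv+1)B$ UEs are ever outside this phase again. Since $\lambda\to0$, we have $k^*/B\to\infty$. By Lemma 2, no other phase is locked, and every UE is trapped in this one.

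We have shown that $\liminf\Pr\{K=1\}\ge1-e^{-aw/4}$. Since $w$ is arbitrarily large, $K=1$ whp.

The argument also locates the first TTI $\tau_0$ whose count reaches $(x_++1)B$. Whp, $\tau_0\le H\le8e^{3\gamma B}T_B$. On (E3), a climb starts before $\tau_0$, so (9) gives $\tau_0\ge e^{-\gamma B}/\pi\ge e^{-4\gamma B}T_B$ whp. As $\gamma$ is arbitrarily small, $B^{-1}\ln(\tau_0/T_B)\to0$ in probability.

### E. Locking of All Phases

First let $g<g_c$ and $N\ge T_Be^{\zeta B}$, and choose $\eta$ with $3\gamma<\zeta$. Then $BH=o(N)$, so we may assume that $\delta_B\ge2gBH/N$. Whp, fewer than $2gBH$ packets arrive in the first $H$ TTIs, and hence $\sigma>H$. By (8) and Lemma 5(3), whp every phase reaches $wB$ by TTI $H$.

Next let $g>g_c$. During any fixed number of rounds, whp only $O(B)$ packets arrive. Since $np_n\le(g_c+o(1))B$, (2) and (3) show that whp each count grows by at least $(g-g_c)B/2$ in each of these rounds. Whp, every phase reaches $wB$ within a bounded number of rounds.

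In both cases, whp every phase reaches $wB$ within $o(y)$ TTIs. Apply Lemma 6 to each phase with $\alpha=1/(100q)$. The mean number of arrivals in the first $o(y)+qL$ TTIs is $(0.36+o(1))N$, so whp at least $N/3$ UEs are idle throughout this period. All phases are therefore locked, except with probability $qe^{-aw/4}+o(1)$. Letting $w\to\infty$ completes the proof of our main result.

**Theorem 2.** *Assume A1–A4 and start with all UEs idle. Fix $q,\mu,\rho$, $g=N\lambda/B>0$ and $\zeta>0$. Let $B\to\infty$ and $N/B\to\infty$.*

1. *If $g<g_c$ and $N\le T_Be^{-\zeta B}$, then whp all $N$ UEs are trapped in the same phase. Moreover, $B^{-1}\ln(\tau_0/T_B)\to0$ in probability.*
2. *If $g<g_c$ and $N\ge T_Be^{\zeta B}$, or if $g>g_c$, then whp every UE is trapped and all $q$ phases are locked.*

*For $g<g_c$ we have $T_B=e^{\Theta(B)}$, so part 1 covers every $N=e^{o(B)}$.*

The dichotomy reflects a race. A jammed phase absorbs the idle UEs in a time that is roughly $N$ on the exponential scale, whereas a second phase needs about $T_B$ rounds to jam. For subexponential $N$, it is thus the *lighter* load that ends in the most uneven state.

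## V. Effect of Phase Shifts

A natural remedy that preserves 1-pR is to let a UE delay its next packet by one TTI, with probability $\varepsilon$, after each acknowledgment. We study this variant of A2 for saturated UEs, which always hold a packet.

Observe the system at the start of each round. The state gives the waiting time of each UE until its next transmission, a number in $\{0,\dots,q\}$. Fix $N$ and $B$, and let $\varepsilon\to0$.

A waiting time of $q$ requires a shift in the preceding round, so such states have stationary probability $O(\varepsilon)$. They contribute $O(\varepsilon^2)$ to the probability that any phase changes. In the other states, let $n_\varphi$ be the number of UEs in phase $\varphi$. One UE moves from $\varphi$ to $\varphi+1$ with probability $\varepsilon n_\varphi p_{n_\varphi}+O(\varepsilon^2)$, and multiple moves have probability $O(\varepsilon^2)$.

Divide the balance equations for $(n_\varphi)$ by $\varepsilon$. Every limit of stationary laws is then stationary for a closed cyclic queueing network with service rate $np_n$ at a node holding $n$ customers. That network has the unique stationary law proportional to $\prod_\varphi\prod_{j=1}^{n_\varphi}(jp_j)^{-1}$ [11]. By (1), this is
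$$\Pr\{n_1,\dots,n_q\}\ \propto\ \frac{N!}{n_1!\cdots n_q!}\exp\Big(\frac{\beta_N}{2N}\sum_\varphi n_\varphi^2\Big),\qquad\beta_N=-N\ln\theta.\tag{10}$$
Equation (10) is the $q$-state Curie–Weiss–Potts model at inverse temperature $\beta_N$.

Now let $N,B\to\infty$ with $aN/B\to\beta\in(0,\infty)$. By Stirling's formula, $(n_\varphi/N)$ concentrates on the maximizers of
$$\frac\beta2\sum_\varphi x_\varphi^2-\sum_\varphi x_\varphi\ln x_\varphi$$
over the probability simplex. These maximizers are known [12], [13]. For $q\ge3$, let
$$\beta_c=\frac{2(q-1)}{q-2}\ln(q-1).$$

- For $\beta<\beta_c$, the uniform vector is the only maximizer.
- For $\beta>\beta_c$, a maximizer has one coordinate $(1+(q-1)\nu)/q$ and $q-1$ coordinates $(1-\nu)/q$. Here $\nu$ is the largest root of $\nu=(1-e^{-\beta\nu})/(1+(q-1)e^{-\beta\nu})$, and $\nu\to(q-2)/(q-1)$ as $\beta\downarrow\beta_c$.

Let $x^*$ be the largest coordinate. The first-order conditions make $x_\varphi e^{-\beta x_\varphi}$ equal for all $\varphi$. The throughput per RB and TTI therefore satisfies
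$$\frac1{qB}E\sum_\varphi n_\varphi p_{n_\varphi}\ \to\ \frac ca\,\beta x^*e^{-\beta x^*}.\tag{11}$$
At $\beta_c$, $x^*$ jumps from $1/q$ to $(q-1)/q$. This multiplies (11) by $(q-1)e^{-\beta_c(q-2)/q}=(q-1)^{-(q-2)/q}$, and proves the following.

**Theorem 3.** *Let saturated UEs shift by one TTI with probability $\varepsilon$ after each acknowledgment. As $\varepsilon\to0$, the stationary law of the phase populations tends to (10). If $q\ge3$ and subsequently $N,B\to\infty$ with $aN/B\to\beta\in(0,\infty)\setminus\{\beta_c\}$, the throughput tends to (11). This limit drops by a factor $(q-1)^{(q-2)/q}$ at $\beta_c$.*

Suppose instead that a UE shifts with probability $\varepsilon\in(0,1)$ after every transmission, successful or not. The transmission times of the saturated UEs are then independent aperiodic renewal processes, and the throughput is
$$\frac{Nc}{B(q+\varepsilon)}\Big(1-\frac a{B(q+\varepsilon)}\Big)^{N-1}.$$
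In the same limits, this tends to (11) with $x^*=1/q$ for every $\beta$. The drop in Theorem 3 is therefore caused by the rule that a failed UE never moves.

## VI. Numerical Discussions

We evaluate the formulas with the parameters of [1]: $q=4$, $\mu=4$ dB, $\rho=52$ dB, and a TTI of $1/7$ ms. No simulation is involved.

### A. Effect of Locking on the Supported Population

Table I compares the largest stable population with the value that independent uniform phases would suggest. The latter is too large by a factor of about four.

**Table I.** Largest stable $N$ at 10 packets/s per UE

| $B$ | Theorem 1 | Independent phases |
|---|---|---|
| 12 | 85 | 345 |
| 24 | 171 | 691 |
| 48 | 345 | 1384 |

The configurations tabulated in [1] lie on the stable side, so our results do not contradict its delay predictions. In the regime of Theorem 2(1), the first jam takes a time exponential in $B$. A simulation started from an empty network can therefore appear stable far beyond the true threshold.

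### B. Effect of Phase Shifts on Throughput

For $q=4$, we have $\beta_c=3\ln3\approx3.30$. At this point the limiting phase shares jump from $(\frac14,\frac14,\frac14,\frac14)$ to a permutation of $(\frac34,\frac1{12},\frac1{12},\frac1{12})$. The throughput falls by a factor $\sqrt3$, from $0.98g_c$ to $0.57g_c$.

Evenly spread UEs would attain $g_c$ at $\beta=4$. At that value, Theorem 3 instead puts about 92% of the UEs in one phase and gives a throughput of about $0.25g_c$.

## VII. Conclusion

We asked whether UEs under 1-pR stay spread over the phases of the round trip. For identical UEs with unlimited buffers and retransmissions, the findings are these:

a) The stability threshold is that of $N$ UEs in a single phase.

b) In a large, initially empty network with $N\gg B$ and a load below capacity, whp one phase captures all UEs if $N$ is exponentially smaller than $T_B$. All phases lock if $N$ is exponentially larger.

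c) For saturated UEs, vanishingly rare shifts after acknowledgments lead to the Potts model, with a discontinuous large-system throughput when $q\ge3$.

We have not treated the boundary cases $q\lambda\in\{p_1,\dots,p_N\}$ (beyond transience for $q\lambda>p_N$), $g=g_c$ and $N=T_Be^{o(B)}$. The value of $K$ for bounded $N/B$ with $N\ge2k^*$ also remains open, as does the effect of packet dropping.

## Appendix A: Proof of Lemma 3

*Joint failures.* For $n<wB$, we have $p_n\ge p:=ce^{-2aw}$. Given $S(n)$, the set of successful UEs is uniformly distributed. By (2), any $j$ given transmitters therefore all fail with probability at most
$$E\,(1-S(n)/n)^j\le(1-p/2)^j+2e^{-a^2p^2j/8}.$$
For $j\ge1$, this probability is also at most $1-p$. Use the first bound for large $j$ and the second for the finitely many remaining $j$. We obtain $p'>0$, independent of $B$, such that
$$\Pr\{j\text{ given transmitters all fail}\}\le(1-p')^j\qquad(0\le j\le n<wB).\tag{A-1}$$

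*A single queue.* Let $\hat Q_0\sim\mathrm{Pois}(\lambda)$. Let
$$\hat Q_{k+1}=\hat Q_k-\mathrm{Bernoulli}(p')+\mathrm{Pois}(q\lambda)$$
until absorption at 0. By the usual branching argument, the mean number of packets served is $\lambda/(1-q\lambda/p')$. The last service occurs when $\hat Q_k=1$, so
$$p'\sum_{k\ge0}\Pr\{\hat Q_k\ge2\}\le\frac{\lambda}{1-q\lambda/p'}-(1-e^{-\lambda})=O(\lambda^2).\tag{A-2}$$

*Product bound.* For $r>0$, put
$$\phi_k(Q)=1+(e^r-1)\Pr\{\hat Q_k\ge2\mid\hat Q_0=Q\}.$$
This function is nondecreasing in $Q$, and $\phi_k(0)=1$. Let $\Phi_k(t)$ be the product of $\phi_k(Q_i)$ over the transmitters of TTI $t$. Then $\Phi_0(t)=e^{rY_t}$.

Suppose that $X_t<wB$, and condition on the arrivals to these transmitters during the round. The factor of UE $i$ in $\Phi_k(t+q)$ has the form $d_i+d_i'\mathbf 1\{i\text{ fails}\}$ with $d_i,d_i'\ge0$. Expand the product and apply (A-1). Its mean is at most the mean under independent failures of probability $1-p'$. After averaging over the arrivals, the latter mean is $\Phi_{k+1}(t)$.

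The idle UEs contribute an independent factor with mean at most $\exp(Ne^r\Pr\{\hat Q_k\ge2\})$. Hence
$$E[\Phi_k(t+q)\mid\mathcal F_{t+q-1}]\le\exp\big(Ne^r\Pr\{\hat Q_k\ge2\}\big)\,\Phi_{k+1}(t).$$
Iterating back to the empty initial state and using (A-2), we obtain
$$E\big[e^{rY_t};\ X_{t-jq}<wB\text{ for all }j\ge1\big]\le\exp\big(O(e^rN\lambda^2)\big).$$
Take $r=\frac12\ln(1/\lambda)$ and $\delta_B=r^{-1/2}$. Since $N\lambda=gB$, the right side is $e^{o(B)}$. Markov's inequality bounds the probability in Lemma 3 by $e^{-\sqrt r\,B+o(B)}$, and $r\to\infty$. ∎

## Appendix B: Proof of Lemma 5

*Part 1.* A single batch of arrivals can reach $vB$, so $\pi\ge\Pr\{\mathrm{Pois}(gB)\ge x_+B\}\ge e^{-CB}$ with $C=J(x_+)+1$. Conversely, the chain must step from at most $B/a$ to above $B/a$. Since $m(1/a)<1/a$, (5) bounds the probability of such a step by $e^{-2\kappa B}$, where $\kappa$ does not depend on $\eta$ or $\ell$. Thus $\pi\le\ell e^{-2\kappa B}\le e^{-\kappa B}$.

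*Part 2.* Choose $b>0$ with $m(x)\le x-2b$ on $[u,v]$. Call a step from $n\in(uB,vB)$ *slow* if it ends above $n-bB$. By (5), a step of the reference chain is slow with probability at most $e^{-2\kappa'B}$, for some $\kappa'>0$. By (6), a step of a real phase with $Y_t\le\delta_BB$ is slow with conditional probability at most $e^{-\kappa'B}$.

Any $\ell_0=\lceil v/b\rceil$ consecutive steps inside $(uB,vB)$ include a slow one. Both probabilities in part 2 are therefore at most $(\ell_0e^{-\kappa'B})^{\lfloor(\ell-1)/\ell_0\rfloor}$. It suffices to take $\ell$ large.

*Part 3.* Let $x$ be either fixed point of $m$, and start at or above $(x-\eta)B$. By (2), monotonicity and the Lipschitz bound, whp at least $(x-g-3\eta)B$ transmissions fail. Independently, at least $(g+4\eta)B$ packets arrive with probability $e^{-\gamma B-o(B)}$. One step thus reaches $(x+\eta)B$ with probability at least $e^{-\gamma B-o(B)}$.

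The iterates of $m$ from 0 increase to $x_-$, and those from $x_++\eta$ increase to infinity. By (5) and monotonicity, the chain passes the following levels in order, each within a bounded number of steps.

| Level reached | Conditional probability, at least |
|---|---|
| $(x_--\eta)B$, from any state | $1-o(1)$ |
| $uB$ | $e^{-\gamma B-o(B)}$ |
| $vB$ | $\pi$ |
| $(x_++\eta)B$ | $e^{-\gamma B-o(B)}$ |
| $wB$ | $1-o(1)$ |

Multiplying all five bounds, or only the last two, proves part 3.

*Part 4.* Part 3 with $w=x_++1$ gives $T_B\le je^{2\gamma B+o(B)}/\pi\le H$.

For the lower bound, suppose that the chain reaches $vB$ within $n$ steps, and consider its last earlier value in $[0,uB]$. Either it reaches $vB$ within the next $\ell$ steps, or the next $\ell$ values lie in $(uB,vB)$. By a union bound, this has probability at most $n(\pi+e^{-(C+5)B})\le2n\pi$. Taking $n=\lfloor1/(4\pi)\rfloor$ gives $T_B\ge(n+1)/2\ge1/(8\pi)$. ∎
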